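# Dynamical Isometry in Gaussian Tensor Programs: Sharp Bounds With and Without Transposes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Free Independence Principle of Yang [1] determines the infinite-width Jacobian singular value distribution of any network written as a Tensor Program. We ask how close to a point mass this distribution can be brought by the choice of architecture. We consider fixed programs with iid Gaussian weights, polynomially bounded nonlinearities and derivatives, and a square Jacobian $J$ of nonvanishing mean square. Let $\varepsilon$ be the relative standard deviation of the squared singular values of $J$. Let $m$ be the fraction of its squared Frobenius norm that connects distinct neurons. In the infinite-width limit we prove the following.

1. If no weight matrix is transposed, then $1+\varepsilon^2\ge(1+(\sqrt2-1)m)^2$, whatever the depth, gating, skip connections or weight sharing. This is attained for every $m$.
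2. Without transposes, discarding a few bad singular values does not remove the obstruction. If most singular values are near 1, then $J$ acts neuron by neuron, up to a term of small rank and a term of small norm.
3. With transposes, the least $\varepsilon$ at depth $T$ is $(\Theta(m)/T^2)^T$, with absolute constants. A Butterworth polynomial in $W-W^\top$ attains this rate.

## 1 Introduction

A neural network passes gradients backward through its Jacobian. The Jacobian is assembled from weight matrices and from diagonal matrices of activation derivatives, which we call *gates*. The Free Independence Principle (FIP) of [1] says that, at Gaussian initialization, weights and gates become freely independent as the width grows. Each architecture therefore comes with a limiting singular value law, and [1] explains how to compute it.

This invites the converse question: *over all architectures, how good can that law be?* We answer it for the property that motivated the computation, dynamical isometry. The answer depends on the feature that distinguishes the language NETSOR⊤ of [1] from the earlier language NETSOR [2], namely the use of a matrix together with its transpose.

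### 1.1 Dynamical Isometry and Mixing

A network has *dynamical isometry* when its Jacobian singular values concentrate near 1 [3, 4]. Gaussian multilayer perceptrons do not have it, since the variance of their squared singular values grows linearly with depth [4]. That calculation uses a product of free factors. It says nothing about a network with parallel branches, tied weights and gates designed to cancel each other's fluctuations.

A statement about all architectures must also allow for the identity map, which is an isometry and uses no weights. We therefore track the *mixing* $m\in[0,1]$, the share of the Jacobian that carries signal between different neurons. A perceptron has $m=1$. A residual network with weak branches has small $m$. The problem is to find the tradeoff between isometry and mixing.

### 1.2 Why Transposes Matter

In the limit, a weight matrix becomes a circular operator $c$ and its transpose becomes $c^*$. A Jacobian without transposes is then a "holomorphic" polynomial in circular operators, with gates as coefficients. The unit circle carries many holomorphic functions of modulus one. We show that circular operators carry no nonconstant ones, even approximately, with bounds independent of the degree.

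With transposes, one can expand the orthogonal matrix $e^{W-W^\top}$ in a power series, so isometry can be approached. The question becomes how quickly. In particular, could a very large shallow program, using many matrices and gates, outperform a polynomial in one matrix? We show that it cannot, beyond a constant in the base of the exponent.

**Summary of Contributions.** For programs as in Setup 2.1:

1. We find the exact tradeoff between mixing and spectral variance without transposes (Theorem 2.3).
2. We prove a version of this obstruction that uses only a bounded statistic of the singular values (Theorem 2.4).
3. We find the optimal isometry defect at each depth when transposes are allowed, up to a constant in the base of the exponent (Theorem 2.6).

The lower bounds do not depend on the number of lines, matrices or gates.

## 2 Jacobians of NETSOR⊤ Programs

A NETSOR⊤ program generates vectors in $\mathbb R^n$ from initial vectors and a finite set $\mathcal W$ of $n\times n$ matrices. Each line applies either a coordinatewise function to earlier vectors, or one of $W,W^\top$ to an earlier vector. We call the program *transpose-free* if it never uses any $W^\top$.

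**Setup 2.1.** The program is fixed as $n\to\infty$. The matrices are independent, with iid $\mathcal N(0,1/n)$ entries. The initial vectors are independent of them and have iid Gaussian coordinate slices. We designate $k$ initial vectors as the input and $k$ vectors as the output. The Jacobian $J\in\mathbb R^{kn\times kn}$ is given by the chain rule. The nonlinearities, and the partial derivatives used in the chain rule, are measurable and polynomially bounded.

Thus each $n\times n$ block of $J$ is a fixed polynomial in the weights, their transposes, and gates $\operatorname{Diag}\psi(h^1,\dots,h^r)$, where the $h^i$ are vectors of the program. The *depth* is the largest number of matrix multiplications on a path from input to output. It bounds the degree of $J$ in the weights.

Write $\|M\|_p=(\frac1{kn}\operatorname{Tr}|M|^p)^{1/p}$. Call $M$ *neuronwise* if all of its $n\times n$ blocks are diagonal. Let $\operatorname{off}(M)$ be $M$ with the diagonal of every block set to zero. When $\lim\|J\|_2>0$, define the *isometry defect* and the *mixing* by

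$$
\varepsilon=\lim_{n\to\infty}\frac{\big\|J^\top J-\|J\|_2^2I\big\|_2}{\|J\|_2^2},
\qquad
m=\limsup_{n\to\infty}\frac{\|\operatorname{off}(J)\|_2^2}{\|J\|_2^2}.
$$

Statements involving $\varepsilon$ or $m$ assume $\lim\|J\|_2>0$. All limits and conclusions hold almost surely. For a normalized Jacobian, $\varepsilon^2$ is the spectral variance used in [4].

**Example 2.2.** The residual layer $J=\sqrt{1-m}\,I+\sqrt m\,W$ has mixing $m$ and $\varepsilon^2=2m-m^2$. Replacing $W$ by $(W-W^\top)/\sqrt2$ preserves the mixing and gives $\varepsilon^2=m^2$.

Without transposes, no architecture does much better than the first of these.

**Theorem 2.3 (Variance Law).** *Every transpose-free program in Setup 2.1 satisfies*

$$1+\varepsilon^2\ \ge\ \big(1+(\sqrt2-1)\,m\big)^2 .$$

*For each $m\in[0,1]$, some transpose-free program of depth at most 1 attains equality.*

At $m=1$ this says $\varepsilon\ge1$. Among fully mixing transpose-free architectures, the Marchenko–Pastur law of a single Gaussian matrix has the least variance.

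A large variance could be caused by a few huge singular values, with the rest of the distribution concentrated at 1. To exclude this, define

$$
u(J)=2J(I+J^\top J)^{-1},\qquad
\theta(J)=\big\|(I-J^\top J)(I+J^\top J)^{-1}\big\|_2 .
$$

The matrix $u(J)$ is a contraction that agrees with $J$ wherever $J$ has singular value 1. The number $\theta(J)^2$ is the average of a bounded function of the singular values that vanishes only at 1.

**Theorem 2.4 (Rigidity).** *Every transpose-free program in Setup 2.1 satisfies*

$$\limsup_{n\to\infty}\|\operatorname{off}(u(J))\|_2\ \le\ 14\lim_{n\to\infty}\theta(J).$$

The linear dependence is optimal. For $J=I+\lambda W$, both limits equal $\lambda/\sqrt2+O(\lambda^2)$ as $\lambda\downarrow0$.

**Corollary 2.5.** *In the same setting, suppose that at most an $\eta^2+o(1)$ fraction of the singular values lie outside $[1-\eta,1+\eta]$. Then $J=D+L+R$, where $D$ is neuronwise, $\operatorname{rank}L\le(\eta^2+o(1))kn$, and $\|R\|_2\le24\eta+o(1)$.*

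With transposes the obstruction becomes a cost in depth.

**Theorem 2.6 (Depth Law).** *Let $T\ge1$. Every program in Setup 2.1 of depth at most $T$ satisfies*

$$\varepsilon\ \ge\ \Big(\frac{m}{8T^2}\Big)^{T}.$$

*Conversely, there is an absolute constant $C$ such that, for every $T\ge1$ and $m\in(0,1]$, some linear program with one weight matrix has depth at most $T$, mixing $m$, and $\varepsilon\le(Cm/T^2)^T$.*

In particular, for fixed $m>0$ and $\varepsilon\to0$, the least depth that achieves defect at most $\varepsilon$ is

$$\Big(\frac12+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Extensions.** Other weight variances can be absorbed into the nonlinearities. Hidden layers whose widths are multiples of $n$ are covered by cutting their matrices into square blocks. The proofs never use that the gates are true derivatives, so they also apply to surrogate gradients.

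## 3 A Path Calculus for the Infinite-Width Jacobian

We will approximate all gates by step functions on $N$ equally large classes of neurons. The limiting Jacobian is then a function on paths between these classes.

Consider the directed graph on $\{1,\dots,N\}$ with the following edges. For each $W\in\mathcal W$ and each ordered pair $(v,v')$, there is a *forward* edge $a:v\to v'$ and a *backward* edge $\bar a:v'\to v$. Set $\bar{\bar a}=a$. Vertices count as *trivial* paths, and $\bar\gamma$ denotes the reversal of a path $\gamma$.

Let $\mathcal F$ be the Hilbert space of square-summable functions from paths to $M_k(\mathbb C)$, with

$$\langle\xi,\zeta\rangle=\frac1{Nk}\sum_\gamma\operatorname{Tr}\xi(\gamma)^*\zeta(\gamma).$$

Let $\mathcal D\subset\mathcal F$ consist of the functions supported on vertices. It is an algebra with unit $1$, and $b\in\mathcal D$ acts on $\mathcal F$ by multiplying $\xi(\gamma)$ on the left by the value of $b$ at the start of $\gamma$. Let $p_v\in\mathcal D$ be the indicator of $v$.

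The *creator* $\ell_a$ prepends the edge $a$ to paths that start where $a$ ends, and kills all other paths. Its adjoint is an *annihilator*. Put $s_a=\ell_a+\ell_{\bar a}^*$. Let $\mathcal A$ be the $*$-algebra generated by $\mathcal D$ and the $s_a$, and put $\tau(x)=\langle1,x1\rangle$.

Summing over the forward edges of $W$, define $c_W=N^{-1/2}\sum_a s_a$. This is the standard Fock space realization of free circular operators that are also free from $\{p_v\}$ [5, 6]. In particular, $\tau$ is a faithful trace on the generated von Neumann algebra and $\mathcal F$ is its $L^2$ space. The norms $\|x\|_p=\tau(|x|^p)^{1/p}$ satisfy Hölder's inequality.

### 3.1 Rules of the Calculus

**Wick words.** For $\gamma=a_1\cdots a_j$, expand $s_{a_1}\cdots s_{a_j}$. Let $w_\gamma$ be the sum of those terms in which no annihilator stands immediately to the left of a creator. Put $w_v=p_v$. The omitted terms give the recursion

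$$s_aw_\gamma=w_{a\gamma}+\mathbf 1\{\gamma=\bar a\gamma'\}\,w_{\gamma'}\tag{1}$$

whenever $a\gamma$ is a path. Hence $w_\gamma\in\mathcal A$. The vector $w_\gamma1$ is the indicator of $\gamma$. We may therefore identify $x\in\mathcal A$ with the finitely supported function $x1$, so that $x=\sum_\gamma x(\gamma)w_\gamma$.

Write $x_j$ for the part of $x$ on paths of length $j$, and $x_+=x-x_0$. The map $x\mapsto x_0$ is the conditional expectation onto $\mathcal D$. Call $x$ *forward* if it is supported on paths with no backward edge. The forward elements form the algebra generated by $\mathcal D$ and the $s_a$ with $a$ forward.

**Products.** Applying one Wick word to another gives

$$x^*(\gamma)=x(\bar\gamma)^*,\qquad
(xy)(\pi)=\sum_{\pi=\alpha\beta}\ \sum_\gamma x(\alpha\gamma)\,y(\bar\gamma\beta).\tag{2}$$

We write $(x\circ y)(\pi)=\sum_{\pi=\alpha\beta}x(\alpha)y(\beta)$ for the part with $\gamma$ trivial.

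**Hankel matrices.** Given $x$, let $H(\gamma,\beta)=x(\gamma\beta)$, with value zero if $\gamma\beta$ is not a path. Put $G=H^*H$. By (2),

$$(x^*x)(\pi)=\sum_{\pi=\bar\alpha\beta}G(\alpha,\beta).\tag{3}$$

Let $\kappa(x)$ collect the terms of (3) in which both $\alpha$ and $\beta$ are nontrivial. Let $g$ collect those in which only $\beta$ is nontrivial. Then $\kappa(x)$ is self-adjoint, and

$$x^*x=(x^*x)_0+g+g^*+\kappa(x).\tag{4}$$

The following lemma, proved in Appendix A, is where FIP enters. Here $u$ and $\theta$ are defined as before, with $J^*$ in place of $J^\top$.

**Lemma 3.1 (Reduction).** *The inequalities asserted for all programs in Theorems 2.3, 2.4 and 2.6 follow, respectively, from these statements for all $N,k,\mathcal W$ and $J\in\mathcal A$:*

- **(A)** *If $J$ is forward and $\|J\|_2=1$, then $\|J\|_4^2\ge1+(\sqrt2-1)\|J_+\|_2^2$.*
- **(B)** *If $J$ is forward, then $\|u(J)_+\|_2\le14\,\theta(J)$.*
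- **(C)** *If $J$ is supported on paths of length at most $T$ and $\|J\|_2=1$, then $\|J_+\|_2^2\le8T^2\|J^*J-1\|_2^{1/T}$.*

### 3.2 Refreshing the Last Edge

Double the set $\mathcal W$, so that each edge $a$ acquires a *fresh* copy $a'$. Define $Vx$ by $(Vx)(\gamma a')=x(\gamma a)$, with value zero on all other paths. Then $Vx=Vx_+$ and $\|Vx\|_2=\|x_+\|_2$. Also define

$$x^a(\gamma)=x(\gamma a),\qquad S(x)=\sum_a x^a(x^a)^* .$$

Clearly $\tau(S(x))=\|x_+\|_2^2$. The second half of the next lemma adapts the free Cotlar argument of Mei and Ricard [7].

**Lemma 3.2.** *For every $x\in\mathcal A$,*

$$\|S(x)\|_2=\|\kappa(x)\|_2\qquad\text{and}\qquad\|Vx\|_4\le(1+\sqrt2)\|x\|_4 .$$

*Proof.* Put $y=Vx$, $\kappa=\kappa(x)$ and $R=(x_+^*x_+)_0$. In (2), a fresh edge can cancel only against a fresh edge. Hence

$$y^*y=R+\kappa',\qquad yy^*=S(x)+y\circ y^*,\qquad x^*y=V(\kappa+g),$$

where $\kappa'$ is $\kappa$ with its first and last edges made fresh. The first two sums are orthogonal.

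A path in the support of $y\circ y^*$ splits uniquely, between its two fresh edges. So $\|y\circ y^*\|_2^2=\tau(R^2)$. Since $\tau$ is a trace,

$$\|R\|_2^2+\|\kappa\|_2^2=\|y\|_4^4=\|S(x)\|_2^2+\|R\|_2^2 .$$

This proves the identity.

Next put $Q=(x^*x)_0$, so that $0\le R\le Q$. By (4),

$$\kappa+Q=(\kappa+g)+(\kappa+g)^*-(x^*x-2Q).$$

We have $\|\kappa+g\|_2=\|x^*y\|_2\le\|x\|_4\|y\|_4$ and $\|x^*x-2Q\|_2=\|x^*x\|_2$. Therefore

$$\|y\|_4^2\le\|\kappa+Q\|_2\le2\|x\|_4\|y\|_4+\|x\|_4^2 .$$

Solving this quadratic inequality finishes the proof. ∎

By continuity, the $L^4$ bound extends to the norm closure of $\mathcal A$.

## 4 The Variance Law

**The Main Proof Idea.** For a forward element, the sum in (3) has at most one nonzero term, so nothing cancels. The fourth moment of $J$ is then the fourth Schatten moment of its Hankel matrix. That matrix contains all the coefficients of $J$ both in its first block row and in its first block column.

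**Proof of (A).** Put $m=\|J_+\|_2^2$. A path $\bar\alpha\beta$ with $\alpha,\beta$ forward determines $\alpha$ and $\beta$. So (3) gives $Nk\|J\|_4^4=\|H^*H\|_F^2$, where $\|\cdot\|_F$ is the unnormalized Frobenius norm.

Separate trivial from nontrivial paths in both indices:

$$H=\begin{pmatrix}D&Y\\X&M\end{pmatrix},\qquad
\|D\|_F^2=Nk(1-m),\qquad\|X\|_F^2=\|Y\|_F^2=Nk\,m .$$

Here $D$ is $Nk\times Nk$. Put $z=\langle D^*Y,X^*M\rangle_F$, which also equals $\langle XD^*,MY^*\rangle_F$. Expanding the blocks of $H^*H$ gives

$$
\begin{aligned}
\|H^*H\|_F^2={}&\|D^*D\|_F^2+\|X^*X\|_F^2+\|YY^*\|_F^2+\|M^*M\|_F^2\\
&+2\big(\|D^*Y\|_F^2+\operatorname{Re}z+\|X^*M\|_F^2\big)\\
&+2\big(\|XD^*\|_F^2+\operatorname{Re}z+\|MY^*\|_F^2\big).
\end{aligned}
$$

Any two vectors satisfy $\|\xi\|^2+\operatorname{Re}\langle\xi,\zeta\rangle+\|\zeta\|^2\ge\frac34\|\xi\|^2$. Apply this to the last two lines, drop $\|M^*M\|_F^2$, and use $\frac32\ge\sqrt2$. We obtain

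$$\|H^*H\|_F^2\ge\tfrac12\|D^*D+\sqrt2X^*X\|_F^2+\tfrac12\|DD^*+\sqrt2YY^*\|_F^2 .$$

Both matrices on the right are $Nk\times Nk$ and have trace $Nk(1-m+\sqrt2m)$. Cauchy–Schwarz now gives (A). ∎

**The Extremal Program.** For $m=0$ take $J=I$, and for $m=1$ take $J=W$. Otherwise let $P$ be a diagonal 0–1 mask of density $p$, obtained by thresholding an independent initial vector. Take the layer with Jacobian

$$J=\sqrt{\frac{1-m}{1-p}}\,(I-P)+\frac{\sqrt m}{p}\,PWP .$$

The first two Marchenko–Pastur moments give $\|PWP\|_2^2\to p^2$ and $\|PWP\|_4^4\to2p^3$. Thus $\|J\|_2\to1$, the mixing is $m$, and

$$1+\varepsilon^2=\frac{(1-m)^2}{1-p}+\frac{2m^2}{p}.$$

At $p=\sqrt2m/(1-m+\sqrt2m)$ this equals $(1-m+\sqrt2m)^2$. This completes Theorem 2.3.

## 5 Rigidity of the Singular Value Distribution

**The Main Proof Idea.** Split $V=V_f+V_b$ according to whether the last edge is forward or backward. The map $V_b$ behaves like a bounded Cauchy–Riemann operator, in that it commutes with left multiplication by forward elements. This lets the modulus of $J$ control its phase.

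**Lemma 5.1.** *If $J$ is forward and $\xi\in\mathcal F$, then $V_b(J\xi)=JV_b\xi$ and $V_f(J^*\xi)=J^*V_f\xi$.*

*Proof.* Both maps commute with $\mathcal D$. Both commute with the annihilator of any original edge: on paths of length at least two the operations affect different edges, and on shorter paths both compositions vanish.

The map $V_b$ also commutes with $\ell_a$ for forward $a$. This is clear on nontrivial paths, and on trivial paths both compositions vanish. Likewise, $V_f$ commutes with $\ell_a$ for backward $a$. These facts cover the generators of $J$ and of $J^*$. ∎

**Proof of (B).** Write $u=u(J)$, $\theta=\theta(J)$, and

$$\Delta=2(1+JJ^*)^{-1}-1,\qquad\Delta'=2(1+J^*J)^{-1}-1 .$$

The operators $u,\Delta,\Delta'$ are contractions in the norm closure of $\mathcal A$, and $\|\Delta\|_2=\|\Delta'\|_2=\theta$. They satisfy

$$u=J(1+\Delta')=(1+\Delta)J,\qquad J^*u=1-\Delta',\qquad uJ^*=1-\Delta .$$

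Since $V1=0$, Lemma 5.1 gives $V_bu=JV_b\Delta'$ and $J^*V_fu=-V_f\Delta'$. Multiply the first equation on the left by $1+\Delta$, and the second by $u$:

$$(1+\Delta)V_bu=uV_b\Delta',\qquad(1-\Delta)V_fu=-uV_f\Delta'.$$

Subtracting yields an identity in which $J$ appears only through contractions:

$$(V_b-V_f)u=u\,V\Delta'-\Delta\,Vu.\tag{5}$$

Put $y=\|u_+\|_2$. The left side of (5) has $L^2$ norm $y$. We have $\|\Delta\|_4\le\sqrt\theta$. Since $u_+$ has operator norm at most 2, we also have $\|u_+\|_4\le\sqrt{2y}$. Hölder's inequality and Lemma 3.2 now give

$$y\le\theta+\|\Delta\|_4\|Vu_+\|_4\le\theta+(2+\sqrt2)\sqrt{\theta y}.$$

Because $\frac1{14}+\frac{2+\sqrt2}{\sqrt{14}}<1$, this forces $y\le14\theta$. ∎

**Proof of Corollary 2.5.** For $s\ge0$, both $|s-\frac{2s}{1+s^2}|$ and $\frac{|1-s^2|}{1+s^2}$ are at most $1.21|s-1|$. Hence $\lim\theta(J)\le1.6\eta$.

Let $L$ be the part of $J-u(J)$ belonging to singular values of $J$ outside $[1-\eta,1+\eta]$. The rest of $J-u(J)$ has norm at most $1.21\eta$. Take $D=u(J)-\operatorname{off}(u(J))$ and apply Theorem 2.4, noting that $1.21+14\cdot1.6<24$. ∎

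## 6 The Depth Law

### 6.1 The Main Proof Idea

Suppose a complex polynomial $f$ of degree $T$ has $|f|^2=1+O(\varepsilon)$ on $[-2,2]$. Then $f$ stays bounded on an interval of length of order $\varepsilon^{-1/2T}$. Bernstein's inequality gives $|f'(0)|^2=O(T^2\varepsilon^{1/T})$.

We need a version of this argument for arbitrarily many noncommuting variables. Dilating the weights would introduce a dependence on their number. Instead, we move them along a finite-rank direction built from the coefficients of $J$. The growth of $J^*J$ along this line is governed by $\kappa(J)$, and the derivative is $S(J)$. Lemma 3.2 says that these have the same norm.

### 6.2 Proof of the Lower Bound

We prove (C). Put $q=J^*J-1$, $\kappa=\kappa(J)$ and $S=S(J)$. It suffices to show $\|J_+\|_2^2\le8T^2\varepsilon^{1/T}$ for every positive $\varepsilon\ge\|q\|_2$. We may assume $\varepsilon\le4^{-T}$, since otherwise the right side exceeds 1.

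Fix $\eta>0$ and define

$$d=(\kappa^*\kappa)_0+\eta\in\mathcal D,\qquad b=d^{1/4},\qquad f=Jb^{-1}.$$

This normalization compensates for gates that concentrate $\kappa$ on few neurons. Note that $\kappa(f)=b^{-1}\kappa b^{-1}$.

**Step 1: A line of representations.** Let $\mathcal F'$ be a second copy of $\mathcal F$. The algebra $\mathcal D$ and the creators act on $\mathcal F\oplus\mathcal F'$ diagonally. For an edge $a$ ending at $v$, define $U_a:\mathcal F\to\mathcal F'$ by

$$(U_a\xi)(\bar\gamma)=\xi(v)\,f(\gamma a)^*,$$

with value zero if $\gamma a$ is not a path. Extend $U_a$ by zero on $\mathcal F'$. Its adjoint sends $\zeta\in\mathcal F'$ to the function supported at $v$ with value $\sum_\gamma\zeta(\bar\gamma)f(\gamma a)$.

For real $t$, set

$$\rho_t(s_a)=\ell_a+\ell_{\bar a}^*+t\,(U_a+U_{\bar a}^*).\tag{6}$$

By (1), the monomials $s_{a_1}\cdots s_{a_j}$ along paths, together with the $p_v$, form a basis of $\mathcal A$ over $M_k(\mathbb C)$. So $\mathcal A$ is the path algebra of the graph with matrix coefficients. The operators (6) commute with left multiplication by constant matrices. They satisfy $\rho_t(s_a)=p_v\rho_t(s_a)p_{v'}$ for $a:v\to v'$, and $\rho_t(s_a)^*=\rho_t(s_{\bar a})$. Hence $\rho_t$ extends to a $*$-representation of $\mathcal A$.

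Induction on (1) gives the following rule. To compute $\rho_t(w_\pi)$, expand the product of the operators (6) along $\pi$, and keep the terms in which no annihilator stands immediately to the left of a creator.

Regard $b$ as a vector in the first copy $\mathcal F$, and put

$$\Phi(t)=\rho_t(J)\,b .$$

This is a vector-valued polynomial of degree at most $T$.

**Step 2: Its derivative.** Read a term of the expansion from right to left, starting at a vector in $\mathcal D\subset\mathcal F$. An annihilator or a $U^*$ kills this vector. After a creator, an annihilator is forbidden, and both $U$ and $U^*$ give zero. So a nonzero term either consists entirely of creators or begins with some $U_a$.

Since $U_ab=(J^a)^*$ in $\mathcal F'$, the terms linear in $t$ sum to

$$\Phi'(0)=\sum_{\gamma a}J(\gamma a)\,w_\gamma\,(J^a)^*=S\in\mathcal F'.\tag{7}$$

**Step 3: Its norm.** By the same reading, a term that contributes to $\langle b,\rho_t(w_\pi)b\rangle$ is a succession of excursions into $\mathcal F'$. Each excursion applies one $U$, then some annihilators, then some creators, and then one $U^*$, which returns to $\mathcal D$.

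Consider an excursion along $\bar\alpha\beta$. Here $\beta$ indexes the $U$ and the annihilators, while $\bar\alpha$ indexes the creators and the $U^*$. Both paths are nontrivial. The excursion multiplies the current vertex value on the right by

$$t^2\sum_\gamma f(\gamma\beta)^*f(\gamma\alpha).$$

Summing over the splittings $\pi'=\bar\alpha\beta$ of a fixed excursion path gives $t^2\kappa(f)(\pi')^*$. Therefore, for every $h\in\mathcal A$,

$$\langle b,\rho_t(h)b\rangle=\sum_{j\ge0}t^{2j}\big\langle b\,\kappa(f)^{\circ j}\,b,\ h\big\rangle,\tag{8}$$

where $\kappa(f)^{\circ0}=1$.

Decompose $\kappa$ by length. Then $b\,\kappa(f)^{\circ j}b$ is the sum, over $i_1,\dots,i_j\ge2$, of

$$K_{i_1,\dots,i_j}=d^{1/2}\circ(d^{-1/2}\kappa_{i_1})\circ\cdots\circ(d^{-1/2}\kappa_{i_j}).$$

If $y$ and $z$ are each supported on paths of a single length, then

$$\big((y\circ z)^*(y\circ z)\big)_0=\big(z^*(y^*y)_0\,z\big)_0 .$$

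Also $(\kappa_i^*\kappa_i)_0\le d$. By induction on $j$, every $K=K_{i_1,\dots,i_j}$ satisfies $(K^*K)_0\le d$. Hence $\|K\|_2\le\tau(d)^{1/2}$.

Now take $h=J^*J=1+q$ in (8). Only the term $j=0$ pairs with $1$. Only sequences with $i_1+\dots+i_j\le2T$ pair with $q$. There are at most $4^T$ such sequences, counting the empty one, and each has $j\le T$. So for $r\ge1$ and $|t|\le r$,

$$\|\Phi(t)\|^2\le\tau(d)^{1/2}\big(1+4^Tr^{2T}\varepsilon\big).\tag{9}$$

**Step 4: Bernstein's inequality.** Choose $r^2=\varepsilon^{-1/T}/4\ge1$. A real polynomial $P$ of degree at most $T$ satisfies $|P'(0)|\le(T/r)\max_{[-r,r]}|P|$. Apply this to $\operatorname{Re}\langle\xi,\Phi(t)\rangle$ for unit vectors $\xi$. By (7) and (9),

$$\|S\|_2^2\le\frac{2T^2}{r^2}\,\tau(d)^{1/2}=8T^2\varepsilon^{1/T}\big(\|\kappa\|_2^2+\eta\big)^{1/2}.$$

Let $\eta\downarrow0$ and use $\|\kappa\|_2=\|S\|_2$. We conclude that

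$$\|J_+\|_2^2=\tau(S)\le\|S\|_2\le8T^2\varepsilon^{1/T}.\qquad∎$$

### 6.3 Butterworth Programs

Let $\omega_j=(2j-T-1)\pi/(2T)$ for $1\le j\le T$. The Butterworth polynomial [8] is

$$B_T(z)=\prod_{j=1}^T(1+ze^{i\omega_j}).$$

It has real coefficients and satisfies $B_T(z)B_T(-z)=1+(-z^2)^T$.

Put $A=(W-W^\top)/\sqrt2$ and $J=B_T(\lambda A)$, with $\lambda\ge0$. Horner's rule realizes $J$ by a linear program of depth $T$. At every width,

$$J^\top J=I+\lambda^{2T}(A^\top A)^T .$$

The spectrum of $-iA$ converges to the law of a semicircular variable $\sigma$ on $[-2,2]$. Hence $\varepsilon\le(2\lambda)^{2T}$.

The law of $J$ is invariant under orthogonal conjugation. By concentration on the sphere, all its diagonal entries are within $o(1)$ of $\frac1n\operatorname{Tr}J$. So its mixing is

$$m(\lambda)=1-\frac{(\mathbb E\,B_T(i\lambda\sigma))^2}{\mathbb E\,|B_T(i\lambda\sigma)|^2}.$$

The expectation in the numerator is real by symmetry. The function $m(\lambda)$ is continuous, and $m(0)=0$.

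Let $\vartheta(x)$ be the continuous argument of $B_T(ix)$ with $\vartheta(0)=0$. It is odd, and $\vartheta'(x)=\sum_j\cos\omega_j/|e^{-i\omega_j}+ix|^2$. Put

$$c=\sum_j\cos\omega_j=\frac1{\sin(\pi/2T)}\ge\max\Big(1,\frac{2T}\pi\Big).$$

Integrating $\vartheta'$ gives

$$\frac{cx}{1+x}\le\vartheta(x)\le\frac{cx}{1-x}\qquad(0\le x<1).\tag{10}$$

**Small mixing.** Suppose $\lambda\le1/(4c)$ and $|x|\le2\lambda$. By (10), $|\vartheta(x)|\le1$ and $|\sin\vartheta(x)|\ge c|x|/2$. Also $1\le|B_T(ix)|^2\le5/4$. Therefore

$$m(\lambda)\ge\frac{\mathbb E\,(\operatorname{Im}B_T(i\lambda\sigma))^2}{\mathbb E\,|B_T(i\lambda\sigma)|^2}\ge\frac{c^2\lambda^2}5 .$$

Every $m\le1/80$ is thus attained at some $\lambda\le\sqrt{5m}/c$. This gives $\varepsilon\le(5\pi^2m/T^2)^T$.

**Large mixing.** Suppose $m>1/80$. By (10), $B_T(2i\sigma/c)\to e^{2i\sigma}$ uniformly as $T\to\infty$. Moreover,

$$\mathbb E\,e^{2i\sigma}=\sum_{j\ge0}\frac{(-4)^j}{j!\,(j+1)!}=-0.033\ldots<0 .$$

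So for $T$ at least an absolute constant $T_0$, the mean $\mathbb E\,B_T(i\lambda\sigma)$ vanishes at some $\lambda\le2/c$. There $m(\lambda)=1$. Every $m$ is therefore attained at some $\lambda\le2/c$, and

$$\varepsilon\le(4\pi^2/T^2)^T\le(320\pi^2m/T^2)^T .$$

For $T<T_0$, use the antisymmetric layer of Example 2.2. Its defect is at most 1, which suffices once $C\ge80T_0^2$. This completes Theorem 2.6. ∎

## 7 Related Works

**Jacobian Spectra.** Pennington, Schoenholz and Ganguli [4] computed the spectral variance of Gaussian perceptrons and concluded that they cannot be isometric at large depth. This is the closest predecessor of Theorem 2.3. Later work treated convolutional [9] and residual [10] networks, and the Jacobian norm of perceptrons with sparse or weakly correlated weights [11]. These papers analyze specified families of architectures. Yang [1] made the computation available for every program. We know of no earlier bound that optimizes over all programs.

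**Isometry by Design.** Orthogonal initializations [3, 4] lie outside Setup 2.1. Antisymmetric weights were proposed for stability in [12], and truncated exponentials of antisymmetric maps were used as nearly orthogonal layers in [13]. Truncating the exponential already gives depth $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The Butterworth construction halves the leading constant of that estimate, and our lower bound shows that the resulting constant is optimal. The same order of growth is familiar from Hamiltonian simulation [14].

**Free Probability.** The Fock model is due to Shlyakhtenko [5], and its graph form to Guionnet, Jones and Shlyakhtenko [6]. Hankel matrices of noncommutative series go back to Fliess [15]. Kemp and Speicher [16] proved upper norm bounds for homogeneous holomorphic polynomials in circular operators. Fourth moments within a single Wigner chaos were studied in [17]. Inequality (A) allows all degrees at once, and operator coefficients. The $L^4$ estimate in Lemma 3.2 is a variant of the boundedness of the free Hilbert transform [7]. What we add is identity (5), which turns that estimate into rigidity.

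## 8 Conclusion

For Gaussian NETSOR⊤ programs at infinite width, isometry with a fixed positive amount of mixing requires transposes. With them, defect $\varepsilon$ costs depth $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. In particular, transpose-free programs cannot approximate the Jacobians of general programs in the norm $\|\cdot\|_2$, however long they are.

Our results take the width to infinity first, and we have not treated the scalar instructions of NETSOR⊤⁺. The best constants in Theorems 2.4 and 2.6 remain open.

## A Proof of the Reduction Lemma

Let $h^1,\dots,h^r$ be all the vectors of the program. We use two results of [1], both of which apply under Setup 2.1.

- **Master Theorem.** There is a probability law $\nu$ on $\mathbb R^r$, with all moments finite, such that $\frac1n\sum_i\psi(h^1_i,\dots,h^r_i)\to\int\psi\,d\nu$ almost surely for each measurable, polynomially bounded $\psi$.
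- **FIP.** The families $\{W,W^\top\}$ for $W\in\mathcal W$, together with the single family of all gates with bounded measurable $\psi$, are almost surely asymptotically free.

We also use the standard facts that, almost surely, each $W$ has bounded operator norm and converges in $*$-moments to a circular operator.

**Discretizing the gates.** Add an unused, independent standard Gaussian initial vector. Then $\nu$ has no atoms, so $(\mathbb R^r,\nu)$ is isomorphic to $[0,1]$ modulo null sets. Pulling back dyadic intervals gives Borel partitions of $\mathbb R^r$ into $N=2^j$ cells of mass $1/N$.

Replace each gate function $\psi$ in the polynomial expression for the Jacobian by its cellwise average $\psi^N$, leaving the vectors of the program unchanged. Write $J_n$ for the original Jacobian and $J_n^N$ for the modified matrix.

By martingale convergence, $\psi^N\to\psi$ in every $L^p(\nu)$ with $p<\infty$. The Master Theorem and Hölder's inequality for Schatten norms then give

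$$\lim_{N\to\infty}\limsup_{n\to\infty}\|J_n-J_n^N\|_4=0.\tag{11}$$

**Passing to paths.** Fix $N$, and let $P_v$ be the diagonal projection onto the neurons in cell $v$. By FIP, $(P_v,W)$ converges in $*$-moments to $(p_v,c_W)$. Hence $J_n^N$ converges, jointly with the $P_v$ and the constant $k\times k$ matrices, to an element $J^N\in\mathcal A$. This element is forward if the program is transpose-free. It is supported on paths of length at most the depth.

The operator norms of $J_n^N$ are bounded in $n$. By polynomial approximation, the convergence therefore extends to $u(J_n^N)$ and $\theta(J_n^N)$.

Let $x_n$ be either $J_n^N$ or $u(J_n^N)$, and let $x$ be its limit. The matrix $\sum_vx(v)\otimes P_v$ is neuronwise. Thus

$$\limsup_n\|\operatorname{off}(x_n)\|_2\le\lim_n\Big\|x_n-\sum_vx(v)\otimes P_v\Big\|_2=\|x_+\|_2 .$$

If $\lim\|J_n\|_2>0$, then $J^N\ne0$ for large $N$. Applying (A) and (C) to $J^N/\|J^N\|_2$, and (B) to $J^N$, gives the asserted inequalities for the sequence $J_n^N$.

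**Removing the discretization.** A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant. Apply this to the functions $2s/(1+s^2)$ and $(1-s^2)/(1+s^2)$ of the matrix $\begin{pmatrix}0&J\\J^\top&0\end{pmatrix}$. It follows that $u$ and $\theta$ are 2-Lipschitz for $\|\cdot\|_2$. The map $\operatorname{off}$ is a contraction for the same norm.

By (11), the limits of $\|J_n\|_2$, $\|J_n\|_4$ and $\theta(J_n)$ therefore exist, and all three inequalities pass to the limit $N\to\infty$. ∎
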